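# Ekeland's variational principle for homogeneous infinite systems: unimodularity, exactness and periodic solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider countably many variables in a complete metric space $X$, and a divergent energy which is a sum of finite-range, lower semicontinuous terms bounded below. The energy is invariant under a transitive permutation group of the variables whose stabilizers have finite orbits. For separable $X$ and real-valued terms, we prove that an arbitrarily small Lipschitz perturbation, the same at every variable, can always be chosen to produce an exact ground state if and only if the group is unimodular. The same condition is necessary and sufficient for Ekeland's variational principle. No compactness, convexity or growth condition is imposed, and two fixed point theorems follow. When the variables are indexed by a finitely generated group and the coupling is Lipschitz, we prove that Ekeland's principle always has periodic solutions if and only if the group is residually finite and exact.

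**Keywords** Ekeland's variational principle · Systems of variational inclusions · Ground state · Unimodular group · Exact group · Collective fixed point

## 1 Introduction

In 1974, Ekeland [10] showed that a proper lower semicontinuous (in short l.s.c.) function which is bounded below on a complete metric space attains its minimum after an arbitrarily small Lipschitz perturbation. Thus, for one variable, completeness is a substitute for compactness.

Lin [15] studied the following system over an arbitrary index set $I$:

(SVIP) Find $\bar y$ such that $0\in F_i(\bar y)$ and $0\in G_i(\bar y,v_i)$ for all $v_i\in T_i(\bar y)$ and all $i\in I$.

He gave existence theorems under convexity and compactness hypotheses. From them he derived common fixed point theorems and one-variable versions of Ekeland's principle, one of which is combined with a fixed point condition. In that work it is compactness which handles the infinitely many indices. We ask when completeness can do this.

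Let $(X,d)$ be a complete metric space, and consider on $X^I$ a formal energy $\sum_{k\in I}h_k(x)$, where each $h_k$ depends on finitely many coordinates. The sum usually diverges, so Ekeland's theorem cannot be applied to it. Solutions on finite parts of $I$ need not have a convergent subsequence. However, if $x$ and $y$ differ in finitely many coordinates, written $y\sim x$, we can form
$$\Delta_h(x,y)=\sum_k\bigl(h_k(y)-h_k(x)\bigr),\qquad D(x,y)=\sum_i d(x_i,y_i).$$
Given $\varepsilon>0$, we study the following problems.

(GS) Find $g:X\to\mathbb R$, with supremum norm and Lipschitz constant less than $\varepsilon$, and $\bar x\in X^I$, such that $\Delta_h(\bar x,y)+\sum_i(g(y_i)-g(\bar x_i))\ge0$ for all $y\sim\bar x$.

(EVP) Find $\bar x\in X^I$ such that $\Delta_h(\bar x,y)+\varepsilon D(\bar x,y)>0$ for all $y\sim\bar x$, $y\ne\bar x$.

(PEVP) When $I$ is a group, find a periodic solution of (EVP).

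A solution of (GS) solves (EVP). Let $x^{i,v}$ be $x$ with $x_i$ replaced by $v$. A solution of (EVP) solves (SVIP) with $F_i=\{0\}$, $T_i=X$ and $G_i(x,v)=\Delta_h(x,x^{i,v})+\varepsilon d(x_i,v)-\mathbb R_+$.

We treat homogeneous systems. Here $I$ is countable, the terms $h_k$ are l.s.c. and bounded below, and they are permuted by a transitive group $\Gamma$ whose stabilizers have finite orbits. Our two main results are as follows.

1. Problem (GS) is solvable for every $\varepsilon$ and every real-valued homogeneous system on a separable $X$ if and only if $\Gamma$ is unimodular. The same is true of (EVP) (Theorem 3.2). In particular, both are solvable for such systems on every countable group, whatever its growth, and with no continuity of the coupling.
2. On a finitely generated group, (PEVP) is solvable for every $\varepsilon$ and every homogeneous system with Lipschitz coupling if and only if the group is residually finite and exact (Theorem 5.2). On $\mathbb Z^d$ a period of order $1/\varepsilon$ suffices, and this order is optimal.

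Section 4 gives a localized form of (EVP), a collective fixed point theorem of Caristi type, and a theorem in which a variational principle and a fixed point condition hold together, as sought in [15].

Bianchi, Kassay and Pini [5] proved an Ekeland principle for finite systems of equilibrium problems. For infinitely many indices, Babichenko and Tamuz [1] obtained equilibria of graphical potential games by compactness. Conley and Tamuz [8] used a decreasing mean energy to construct unfriendly two-colorings of measure preserving graphs. Neuman and Tuschmann [16] work on unimodular random graphs with actions in a Hilbert space. They show that, under convexity in each player's own action, minimizers of an expected potential are Nash equilibria. In our setting a minimizer need not exist, and it has to be produced by the perturbation. To our knowledge the two characterizations above are new.

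Several of our tools are known. The category argument follows Deville, Godefroy and Zizler [9]. The passage from minimal mean energy to ground states is classical for lattice systems [19], and we carry it out by mass transport [3]. The example in Theorem 3.2 is built from Wald's game of naming the larger integer [20]. Lemma 2.2 is a form of a known description of exactness [11,18], and the averaging in Theorem 5.1 is related to Baker's shifting technique [2].

## 2 Preliminaries

Throughout, $I$ is a nonempty countable set, $o\in I$ is fixed, and $\Gamma$ is a transitive group of permutations of $I$. We write $\Gamma_i$ for the stabilizer of $i$, and we assume that every orbit $\Gamma_ij$ is finite. All metric spaces are nonempty.

**Definition 2.1** $\Gamma$ is *unimodular* if $|\Gamma_ij|=|\Gamma_ji|$ for all $i,j\in I$.

A countable group acting on itself by left translations is unimodular. The group of automorphisms of the 3-regular tree which fix a given end is not.

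The orbit of $(i,j)$ in $I\times I$ contains exactly $|\Gamma_ij|$ pairs with a prescribed first entry, and exactly $|\Gamma_ji|$ pairs with a prescribed second entry. A family $(N_i)_{i\in I}$ of finite subsets of $I$ is *invariant* if $i\in N_i$ and $N_{\gamma i}=\gamma N_i$ for all $i,\gamma$. Each index lies in only finitely many members of an invariant family. Each finite set is contained in $N_o$ for some invariant family.

**Lemma 2.1** (Mass transport [3]) *Let $\Gamma$ be unimodular. Suppose that $\tau:I\times I\to\mathbb R$ satisfies $\tau(\gamma i,\gamma k)=\tau(i,k)$ and that $\tau(o,\cdot)$ has finite support. Then $\sum_i\tau(i,o)=\sum_k\tau(o,k)$.*

*Proof* The function $\tau$ is a finite linear combination of indicators of orbits. For each such indicator the equality is Definition 2.1. □

The group acts on $X^I$ by $(\gamma x)_{\gamma i}=x_i$.

**Definition 2.2** A *homogeneous system* on $X$ is a family $h$ of functions $h_i:X^I\to(-\infty,\infty]$, $i\in I$, such that

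(1) each $h_i$ is bounded below and l.s.c. in the product topology;

(2) $h_{\gamma i}(\gamma x)=h_i(x)$ for all $i,\gamma,x$;

(3) for some invariant family $(N_i)$, the value $h_i(x)$ depends only on $x|_{N_i}$.

A point $x$ is *admissible* if every $h_i(x)$ is finite. An admissible $x$ is a *ground state* if $\Delta_h(x,y)\ge0$ for all $y\sim x$. It is an *$\varepsilon$-Ekeland state* if $\Delta_h(x,y)+\varepsilon D(x,y)>0$ for all $y\sim x$, $y\neq x$.

Let $BL(X)$ be the Banach space of bounded Lipschitz functions on $X$, with norm $\|g\|=\max\{\sup|g|,\operatorname{Lip}g\}$. For $g\in BL(X)$, the system with terms $h_i(x)+g(x_i)$ is denoted by $h+g$. If $\|g\|<\varepsilon$, every ground state of $h+g$ is an $\varepsilon$-Ekeland state of $h$.

A *stationary law* is a $\Gamma$-invariant Borel probability measure $\mu$ on $X^I$. Its mean energy is $\mathcal E_h(\mu)=\int h_o\,d\mu$. Spaces of laws carry the topology of weak convergence.

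**Definition 2.3** A finitely generated group $\Gamma$ is *residually finite* if its subgroups of finite index have trivial intersection. It is *exact* (has property A; see [7, Chapter 5]) if for every finite $F\subseteq\Gamma$ and $\delta>0$ there are a finite $B\subseteq\Gamma$ and probability measures $p_i$ on $\Gamma$ such that
$$p_i(iB)=1,\qquad \|p_{it}-p_i\|_1\le\delta\qquad(i\in\Gamma,\ t\in F).\tag{2.1}$$

Fix a finite symmetric generating set $K$ of such a group, with $1\notin K$. The Cayley graph has edges $\{i,ik\}$, $k\in K$. For a finitely supported $a:\Gamma\to[0,\infty)$ and $S\subseteq\Gamma$, put
$$a(S)=\sum_{i\in S}a_i,\qquad b_a(S)=\sum_{i\in S}\ \sum_{k\in K,\ ik\notin S}\min\{a_i,a_{ik}\}.$$
We call $a$ an *$(n,c)$-weight* if $a\ne0$ and $b_a(S)\ge c\,a(S)$ whenever $|S|\le n$. Positive multiples of an $(n,c)$-weight are again $(n,c)$-weights.

**Lemma 2.2** *If a finitely generated group $\Gamma$ is not exact, there is $c>0$ such that $(n,c)$-weights exist for every $n$.*

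*Proof* Suppose that for every $c>0$ there is $n$ for which no $(n,c)$-weight exists. Fix such $c$ and $n$. Let $\mathcal A$ be a finite nonempty set of edges. Let $\mathcal P$ be the finite set of partitions of $\Gamma$ into connected parts of size at most $n$, in which every vertex not incident with $\mathcal A$ is a singleton.

Given a probability vector $\lambda$ on $\mathcal A$, put $a_i=\sum_{e\ni i}\lambda_e$. Then $a(\Gamma)=2$, and $\lambda_e\le\min\{a_i,a_j\}$ for $e=\{i,j\}$. There is $S\subseteq\operatorname{supp}a$ with $|S|\le n$ and $b_a(S)<c\,a(S)$. Set $a$ equal to zero on $S$, and repeat until no weight remains.

This partitions the original support. An edge joining two parts is counted when the first of them is removed, so these edges have total $\lambda$-mass at most $2c$. Split the parts into connected components and add singletons. We obtain a member of $\mathcal P$ which cuts edges of total $\lambda$-mass at most $2c$.

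By the minimax theorem for finite games, some random member of $\mathcal P$ cuts each edge of $\mathcal A$ with probability at most $2c$. Let $p_i$ be the expectation of the uniform measure on the part containing $i$. Then $p_i(iB)=1$, where $B$ is the ball of radius $n$ about $1$, and $\|p_i-p_j\|_1\le4c$ for $\{i,j\}\in\mathcal A$.

Let $\mathcal A$ increase to the set of all edges and take a diagonal subsequence. The limit satisfies (2.1) with $F=K$ and $\delta=4c$. Since $c$ is arbitrary and $K$ generates, $\Gamma$ is exact. □

We also use the following results. A Polish space means here a separable complete metric space.

**Theorem 2.1** (Ekeland [10]) *Let $\varphi:Y\to(-\infty,\infty]$ be l.s.c. and bounded below on a complete metric space, $\varphi(u)<\infty$ and $\eta>0$. There is $\xi\in Y$ with $\eta d(u,\xi)\le\varphi(u)-\varphi(\xi)$ and $\varphi(\zeta)+\eta d(\xi,\zeta)\ge\varphi(\xi)$ for all $\zeta\in Y$.*

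**Theorem 2.2** [6] *On a Polish space, weak convergence of probability measures is metrizable, and every tight sequence has a convergent subsequence. If $\varphi$ is l.s.c. and bounded below, then $\mu\mapsto\int\varphi\,d\mu$ is l.s.c.*

**Theorem 2.3** [14, Theorems 18.1 and 21.10] *Let $R$ be a Borel subset of a product $Y_1\times Y_2$ of Polish spaces. Its projection $R'\subseteq Y_1$ is universally measurable, and $R$ contains the graph of a universally measurable map $R'\to Y_2$.*

**Theorem 2.4** (Himmelberg [13]) *Let $C$ be a nonempty convex subset of a Hausdorff locally convex space. An upper semicontinuous map $C\multimap C$ with nonempty closed convex values, all contained in one compact subset of $C$, has a fixed point.*

## 3 Existence theorems of ground states

For the applications we allow a random environment and a parameter. Let $h$ be a homogeneous system on $W\times X$, and write points of $(W\times X)^I$ as $z=(w,x)$. We say that $x$ is a *ground state in the environment $w$* if $z$ is admissible and no change of finitely many $x_i$ lowers the energy. A perturbation $g\in BL(X)$ acts on the $X$-coordinates only.

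**Theorem 3.1** *Let $\Gamma$ be unimodular, $X$ and $W$ Polish spaces, and $P$ a stationary law on $W^I$. Let $\mathcal M$ be the set of stationary laws on $(W\times X)^I$ with marginal $P$ on $W^I$. Suppose that*

(1) *$h$ is a homogeneous system on $W\times X$, and $\mathcal E_h(\mu)<\infty$ for some $\mu\in\mathcal M$;*

(2) *$\Psi$ is a nonempty set of bounded continuous homogeneous systems on $W\times X$, compact in the metric $\sup|\psi_o-\psi'_o|$.*

*Then there is a dense $G_\delta$ set $\mathcal G\subseteq BL(X)$ such that, for every $g\in\mathcal G$:*

(a) *for each $\psi\in\Psi$, the function $\mathcal E_{h+\psi+g}$ attains its minimum on $\mathcal M$, and the set of all pairs $(\psi,\mu)$ with $\mu$ such a minimizer is compact;*

(b) *if $\mu$ is such a minimizer, then for $\mu$-almost every $(w,x)$, $x$ is a ground state of $h+\psi+g$ in the environment $w$.*

*Proof* Write $\mathcal E_{\psi,g}=\mathcal E_{h+\psi+g}$ and $m(\psi,g)=\inf_{\mathcal M}\mathcal E_{\psi,g}$. This infimum is finite, and
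$$|m(\psi,g)-m(\psi',g')|\le\sup|\psi_o-\psi'_o|+\|g-g'\|.\tag{3.1}$$

*Step 1: the set $\mathcal G$.* For $\alpha>0$, let $\mathcal M_\alpha(g)$ consist of those $\mu\in\mathcal M$ for which $\mathcal E_{\psi,g}(\mu)\le m(\psi,g)+\alpha$ for some $\psi\in\Psi$. For a finite nonempty $A\subseteq X$, put $\rho_A=\min\{1,d(\cdot,A)\}$. Let $\mathcal G_n$ be the set of $g$ for which there are $\alpha>0$ and such an $A$ with
$$\int\rho_A(x_o)\,d\mu\le 1/n\qquad\text{for all }\mu\in\mathcal M_\alpha(g).$$
If $\|g'-g\|<\alpha/4$, then $\mathcal M_{\alpha/2}(g')\subseteq\mathcal M_\alpha(g)$. Hence $\mathcal G_n$ is open.

To prove density, take $g\in BL(X)$ and $t>0$, and put $\alpha=t/(5n)$. Choose a finite $\alpha$-net of $\Psi$. For each of its members $\psi_l$, choose $\mu_l\in\mathcal M$ with $\mathcal E_{\psi_l,g}(\mu_l)\le m(\psi_l,g)+\alpha$. By (3.1), every $\psi\in\Psi$ satisfies $\mathcal E_{\psi,g}(\mu_l)\le m(\psi,g)+3\alpha$ for some $l$.

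Since $X$ is separable, there is a finite $A$ with $t\int\rho_A(x_o)\,d\mu_l\le\alpha$ for all $l$. Put $g'=g+t\rho_A$. Then $\|g'-g\|\le t$, and $m(\psi,g')\le m(\psi,g)+4\alpha$ for all $\psi$. If $\mu\in\mathcal M_\alpha(g')$, then for some $\psi$,
$$m(\psi,g)+t\int\rho_A(x_o)\,d\mu\le\mathcal E_{\psi,g'}(\mu)\le m(\psi,g)+5\alpha.$$
Thus $g'\in\mathcal G_n$. By Baire's theorem, $\mathcal G=\bigcap_n\mathcal G_n$ is a dense $G_\delta$ set.

*Step 2: proof of (a).* Let $g\in\mathcal G$, and let $(\psi_l,\mu_l)$ be a sequence in $\Psi\times\mathcal M$ with $\mathcal E_{\psi_l,g}(\mu_l)-m(\psi_l,g)\to0$. Fix $\eta>0$. For every integer $s\ge1$ there is a finite $A_s$ such that
$$\int\rho_{A_s}(x_o)\,d\mu_l\le\eta4^{-s}\qquad\text{for all }l.$$
Indeed, the definition of $\mathcal G$ gives this for large $l$, and we enlarge $A_s$ to cover the remaining ones.

The set $Z=\bigcap_s\{\rho_{A_s}\le2^{-s}\}$ is closed and totally bounded. It is compact because $X$ is complete. By Markov's inequality, $\mu_l(x_o\notin Z)\le\eta$ for all $l$. So the laws of $x_o$ are tight. By stationarity and transitivity, the same holds for each $x_i$. The law of $w$ is fixed and $I$ is countable, so $(\mu_l)$ is tight.

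Along a subsequence, $\psi_l\to\psi$ and $\mu_l\to\mu$. The set $\mathcal M$ is closed, so $\mu\in\mathcal M$. Theorem 2.2 and (3.1) give $\mathcal E_{\psi,g}(\mu)\le m(\psi,g)$. Applying this to a minimizing sequence with $\psi_l$ constant proves attainment. Applying it to a sequence of minimizers proves compactness.

*Step 3: proof of (b).* Rename $h+\psi+g$ as $h$, and let $(N_i)$ be as in Definition 2.2. Let $\mu$ minimize $\mathcal E_h$ on $\mathcal M$. Every $h_i$ is $\mu$-integrable, so almost every point is admissible. Fix an invariant family $(S_i)$. It suffices to show that, almost surely, no change of $x$ inside $S_o$ lowers the energy, since an increasing sequence of such sets $S_o$ exhausts $I$.

Put
$$J_i=\{k:N_k\cap S_i\ne\emptyset\},\qquad C_i=\bigcup_{k\in J_i}N_k,\qquad H_i=\sum_{k\in J_i}h_k.$$
The families $(J_i)$ and $(C_i)$ are invariant, and $S_i\subseteq J_i\subseteq C_i$. The function $H_i$ depends only on $z|_{C_i}$, and it contains all terms affected by a change inside $S_i$.

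Let $R$ be the set of $(\zeta,v)\in(W\times X)^{C_o}\times X^{S_o}$ for which replacing the $X$-entries of $\zeta$ on $S_o$ by $v$ strictly lowers $H_o$. This set is Borel. Let $R'$ be its projection, and let $\sigma:R'\to X^{S_o}$ be given by Theorem 2.3. For $\zeta\notin R'$, let $\sigma(\zeta)$ be the existing $X$-entries of $\zeta$ on $S_o$.

Take the following mutually independent random objects:

- a point $z$ with law $\mu$;
- for each $i$, a uniform number $U_i\in[0,1]$;
- for each $i$, a uniform element $\phi_i$ of the finite set $\{\gamma|_{C_o}:\gamma\in\Gamma,\ \gamma o=i\}$.

Call $i$ *active* if $U_i<U_j$ for each of the finitely many $j\ne i$ with $J_j\cap J_i\ne\emptyset$. This has positive probability. The sets $J_i$ of active indices are pairwise disjoint, and so are the sets $S_i$. Define $z'$ from $z$ by replacing $x_{\phi_i(s)}$ by $\sigma(z\circ\phi_i)_s$, for every active $i$ and every $s\in S_o$.

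The group acts on the random objects by permuting $z$ and $U$, and by replacing $\phi_i$ by $\gamma\circ\phi_{\gamma^{-1}i}$. This action preserves their joint law and commutes with the construction. Hence the law $\mu'$ of $z'$ belongs to $\mathcal M$.

A term $h_k$ changes only if $k\in J_i$ for an active $i$. This $i$ is unique, and only the replacement made at $i$ affects $h_k$. Therefore $H_i(z')\le H_i(z)$ for active $i$, and almost surely the inequality is strict exactly when $z\circ\phi_i\in R'$. Since all terms are bounded below, each $h_k(z')$ is integrable. Put
$$\tau(i,k)=\mathbb E\bigl[\mathbf 1_{\{i\text{ active}\}}\mathbf 1_{J_i}(k)\,(h_k(z')-h_k(z))\bigr].$$
By minimality and Lemma 2.1,
$$0\le\mathcal E_h(\mu')-\mathcal E_h(\mu)=\sum_i\tau(i,o)=\sum_k\tau(o,k)=\mathbb E\bigl[\mathbf 1_{\{o\text{ active}\}}(H_o(z')-H_o(z))\bigr].$$
The last integrand is nonpositive, so it vanishes almost surely. With positive probability, independently of $z$, the index $o$ is active and $\phi_o$ is the identity. Hence $\mu(z|_{C_o}\in R')=0$, as required. □

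**Corollary 3.1** *Let $\Gamma$ be unimodular and $h$ a real-valued homogeneous system on a Polish space $X$. Then $h+g$ has a ground state for every $g$ in a dense $G_\delta$ subset of $BL(X)$.*

*Proof* Apply Theorem 3.1 with $W$ a point and $\Psi=\{0\}$. The Dirac measure at a constant configuration satisfies condition (1). □

Unimodularity is also necessary, even for bilinear couplings on a closed bounded convex set. Let $\Sigma=\{\xi\in\ell^1:\xi\ge0,\ \sum_s\xi_s=1\}$, with the $\ell^1$ metric.

**Theorem 3.2** *The following statements are equivalent.*

(1) *$\Gamma$ is unimodular.*

(2) *For every real-valued homogeneous system $h$ on a Polish space and every $\varepsilon>0$, there is $g$ with $\|g\|<\varepsilon$ such that $h+g$ has a ground state.*

(3) *Every such system has an $\varepsilon$-Ekeland state for every $\varepsilon>0$.*

(4) *For every bounded Lipschitz homogeneous system $h$ on $\Sigma$ which is affine in each coordinate, and every $\varepsilon>0$, there is $x$ with*
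$$\Delta_h(x,x^{i,v})+\varepsilon\|x_i-v\|_1\ge0\qquad(i\in I,\ v\in\Sigma).$$

*Proof* Corollary 3.1 gives (1)⇒(2), and (2)⇒(3)⇒(4) are immediate.

Suppose that (1) fails, so that $p=|\Gamma_ab|>q=|\Gamma_ba|$ for some $a,b\in I$. Write $i\to j$ when $(i,j)$ lies in the orbit of $(a,b)$. Every index has $p$ successors and $q$ predecessors, all different from itself. Define
$$\beta(\xi,\zeta)=\sum_{s\le t}\xi_s\zeta_t,\qquad h_i(x)=\sum_{j:\,i\to j}\beta(x_i,x_j).$$
This system has the properties listed in (4).

Given $x\in\Sigma^I$, let $s$ be the least integer lying in the support of any coordinate of $x$. Choose $i$ with $\theta=(x_i)_s>0$. For $t>s$ put $v_t=x_i+\theta(e_t-e_s)$, where the $e_t$ are the unit vectors. Then $v_t\in\Sigma$ and $\|v_t-x_i\|_1=2\theta$.

For each successor $j$ of $i$, we have $\beta(e_s,x_j)=1$ and $\beta(e_t,x_j)\to0$. For each predecessor $j$, we have $\beta(x_j,e_t)-\beta(x_j,e_s)\le1$. Consequently
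$$\limsup_{t\to\infty}\Delta_h(x,x^{i,v_t})\le\theta(q-p)\le-\theta.\tag{3.2}$$
So (4) fails for every $\varepsilon<1/2$. □

*Remark 3.1* The 3-regular tree is a Cayley graph of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. Corollary 3.1 applies to systems invariant under this group. Applied to the group fixing an end, the proof above gives a nearest-neighbour system on the same tree with no $\varepsilon$-Ekeland state for $\varepsilon<1/2$. Thus the symmetry hypothesis cannot be omitted.

## 4 Applications to Ekeland's variational principle and fixed point theorems

We first locate an Ekeland state near a given almost minimizer.

**Theorem 4.1** *Let $\Gamma$ be unimodular, $h$ a homogeneous system on a Polish space $X$, and $\varepsilon,\kappa>0$. Let $\mathcal E^*$ be the infimum of $\mathcal E_h$ over all stationary laws, and let $P$ be a stationary law with $\mathcal E_h(P)<\mathcal E^*+\kappa$. Then there is a random pair $(u,\bar x)$ with stationary joint law, where $u$ has law $P$, such that*

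(a) *$\mathbb E\,h_o(\bar x)+\varepsilon\,\mathbb E\,d(u_o,\bar x_o)<\mathcal E^*+\kappa$; in particular, $\mathbb E\,d(u_o,\bar x_o)<\kappa/\varepsilon$;*

(b) *$\bar x$ is almost surely an $\varepsilon$-Ekeland state of $h$.*

*Proof* Let $0<\eta<\varepsilon$. Apply Theorem 3.1 with $W=X$, $\Psi=\{0\}$ and the system $h_i(x)+(\varepsilon-\eta)d(w_i,x_i)$. The diagonal coupling of $P$ with itself satisfies condition (1). Choose $g\in\mathcal G$ with $\|g\|<\eta$, and let $(u,\bar x)$ be distributed according to a minimizer. At each index the total perturbation of $h$ has Lipschitz constant less than $\varepsilon$. This gives (b).

Comparison with the diagonal coupling gives
$$\mathbb E\,h_o(\bar x)+(\varepsilon-\eta)\,\mathbb E\,d(u_o,\bar x_o)\le\mathcal E_h(P)+2\eta.$$
Since $\mathbb E\,h_o(\bar x)\ge\mathcal E^*$, we have $\mathbb E\,d(u_o,\bar x_o)\le(\kappa+2\eta)/(\varepsilon-\eta)$. The left side of the first inequality in (a) is therefore at most
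$$\mathcal E_h(P)+2\eta+\frac{\eta(\kappa+2\eta)}{\varepsilon-\eta}.$$
This is less than $\mathcal E^*+\kappa$ when $\eta$ is small. □

In the next result the multivalued maps need no continuity, convexity or symmetry.

**Corollary 4.1** *Let $\Gamma$ be unimodular and $h$ a real-valued homogeneous system on a Polish space $X$. Let $T_i:X^I\multimap X$, $i\in I$. Suppose that for every $i$ and $x$ there is $v\in T_i(x)$ with*
$$d(x_i,v)\le-\Delta_h(x,x^{i,v}).\tag{4.1}$$
*Then there is $\bar x$ such that $\bar x_i\in T_i(\bar x)$ for all $i\in I$. This statement is false for every non-unimodular $\Gamma$.*

*Proof* At a 1-Ekeland state, (4.1) forces $v=\bar x_i$.

If $\Gamma$ is not unimodular, multiply the system constructed in Theorem 3.2 by 4. Let $T_i(x)$ be the set of $v\ne x_i$ satisfying (4.1), or $\{x_i\}$ if there are none. By (3.2), every $x$ has an index $i$ with $x_i\notin T_i(x)$. □

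In Theorem 3.1 a single perturbation serves a whole compact family of systems. This allows the energy to depend on a parameter which is in turn determined by the solution.

**Theorem 4.2** *Let $\Gamma$ be unimodular, $X$ a Polish space, and $\mathcal M$ the set of stationary laws on $X^I$. Let $\Theta$ be a nonempty compact convex subset of a Hausdorff locally convex space. Suppose that*

(1) *$h$ is a homogeneous system on $X$ with $\inf_{\mathcal M}\mathcal E_h<\infty$;*

(2) *each $\psi^\theta$, $\theta\in\Theta$, is a bounded continuous homogeneous system on $X$, and $\theta\mapsto\psi_o^\theta$ is continuous in the supremum norm;*

(3) *$T:\Theta\times\mathcal M\multimap\Theta$ is upper semicontinuous with nonempty closed convex values.*

*Then, for every $g$ in a dense $G_\delta$ subset of $BL(X)$, there are $\bar\theta\in\Theta$ and $\bar\mu\in\mathcal M$ such that $\bar\theta\in T(\bar\theta,\bar\mu)$ and $\bar\mu$-almost every point is a ground state of $h+\psi^{\bar\theta}+g$.*

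*Proof* Apply Theorem 3.1 with $W$ a point and $\Psi=\{\psi^\theta:\theta\in\Theta\}$, and take $g\in\mathcal G$. Let $M(\theta)$ be the set of minimizers of $\mathcal E_{h+\psi^\theta+g}$. It is convex, because the mean energy is affine. By part (a), it is nonempty and the graph of $M$ is compact. Hence $M$ is upper semicontinuous with compact range.

Regard $\mathcal M$ as a convex subset of the space of finite signed measures with the weak topology. Theorem 2.4 gives a fixed point of $(\theta,\mu)\mapsto T(\theta,\mu)\times M(\theta)$. Part (b) completes the proof. □

*Remark 4.1* If $X$ is a point, Theorem 4.2 is the Kakutani–Fan–Glicksberg theorem. If $I$ and $\Theta$ are points, it gives the existence of Ekeland points on a Polish space.

## 5 Existence theorems of periodic solutions

In this section $I=\Gamma$ is a finitely generated group acting by left translations, and $X$ is a complete metric space, not necessarily separable. A system has *Lipschitz coupling* if
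$$h_k(x)=f(x_k)+\Phi_k(x),\qquad \Phi_k(x)=\Phi\bigl((x_{kt})_{t\in F}\bigr).\tag{5.1}$$
Here $F\subseteq\Gamma$ is finite with $1\in F$, and $f:X\to(-\infty,\infty]$ is proper, l.s.c. and bounded below. The function $\Phi:X^F\to\mathbb R$ is bounded below and satisfies
$$|\Phi(\xi)-\Phi(\zeta)|\le L\sum_{t\in F}d(\xi_t,\zeta_t).$$
A point of $X^\Gamma$ is *periodic* if it is fixed by a subgroup of finite index. Such a point takes only finitely many values.

**Theorem 5.1** *Let $h$ have Lipschitz coupling, and let $\varepsilon>0$. Suppose that*

(1) *$B$, $(p_i)$ and $\delta$ satisfy (2.1) for the set $F$, and $\delta|F|L<\varepsilon$;*

(2) *$\pi:\Gamma\to Q$ is a homomorphism onto a finite group, injective on $B^{-1}F^{-1}F$.*

*Then $h$ has an $\varepsilon$-Ekeland state of the form $\bar x=\xi\circ\pi$, with $\xi\in X^Q$.*

*Proof* Choose $\eta>0$ with $\eta+\delta|F|L<\varepsilon$. Give $X^Q$ the metric $\sum_qd(\xi_q,\zeta_q)$, and define
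$$H(\zeta)=\sum_{q\in Q}\Bigl[f(\zeta_q)+\Phi\bigl((\zeta_{q\pi(t)})_{t\in F}\bigr)\Bigr].$$
Let $\xi$ be given by Theorem 2.1 for $H$ and $\eta$, and put $\bar x=\xi\circ\pi$. This point is admissible.

Suppose first that $y$ differs from $\bar x$ only inside $S=zB^{-1}$, for some $z\in\Gamma$. The map $\pi$ is injective on $SF^{-1}F$, which contains $SF^{-1}$ and $S$. Define $\zeta$ from $\xi$ by putting $\zeta_{\pi(i)}=y_i$ for $i\in S$. Then $\zeta\circ\pi=y$ on $SF^{-1}F$.

The terms of $h$ affected by the change have indices in $SF^{-1}$. Under $\pi$ they correspond bijectively to the affected terms of $H$. Thus $H(\zeta)-H(\xi)=\Delta_h(\bar x,y)$, and the distances also agree. Hence
$$\Delta_h(\bar x,y)+\eta D(\bar x,y)\ge0.\tag{5.2}$$

Now let $y\sim\bar x$ be arbitrary. We may assume that every $f(y_i)$ is finite. For $(z,s)\in\Gamma\times(0,1)$, put
$$S=S(z,s)=\{i:p_i(z)>s\}\subseteq zB^{-1}.$$
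Let $\nu$ be the product of counting measure and Lebesgue measure. By (2.1),
$$\int\mathbf 1_S(i)\,d\nu=1,\qquad\int|\mathbf 1_S(kt)-\mathbf 1_S(k)|\,d\nu=\|p_{kt}-p_k\|_1\le\delta\quad(t\in F).$$
Let $y^S$ equal $y$ on $S$ and $\bar x$ elsewhere. By the first identity, $\int D(\bar x,y^S)\,d\nu=D(\bar x,y)$. Likewise, the increments of the terms $f(x_k)$ integrate to their full increments.

Considering the cases $k\in S$ and $k\notin S$ separately, we obtain
$$\bigl|\Phi_k(y^S)-\Phi_k(\bar x)-\mathbf 1_S(k)\bigl(\Phi_k(y)-\Phi_k(\bar x)\bigr)\bigr|\le L\sum_{t\in F}|\mathbf 1_S(kt)-\mathbf 1_S(k)|\,d(\bar x_{kt},y_{kt}).$$
Integrate, sum over the finitely many affected $k$, and apply (5.2) to $y^S$. This gives
$$\Delta_h(\bar x,y)\ge\int\Delta_h(\bar x,y^S)\,d\nu-\delta|F|L\,D(\bar x,y)\ge-(\eta+\delta|F|L)\,D(\bar x,y).$$
So $\bar x$ is an $\varepsilon$-Ekeland state. □

**Corollary 5.1** *Let $h$ have Lipschitz coupling on $\mathbb Z^d$, with $|t|_1\le r$ for all $t\in F$. For every $\varepsilon>0$ and every integer $N>4r+2r|F|L/\varepsilon$, there is an $N\mathbb Z^d$-periodic $\varepsilon$-Ekeland state.*

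*Proof* Put $M=N-4r$ and $B=\{0,\dots,M-1\}^d$, and let $p_i$ be uniform on $i+B$. Then (2.1) holds with $\delta=2r/M$. Reduction modulo $N$ is injective on $-B-F+F$. Apply Theorem 5.1. □

For the converse we turn a weight into a system whose Ekeland states must take many values. The set $K$ is the generating set fixed in Section 2.

**Lemma 5.1** *Let $a$ be an $(n,c)$-weight with support $A$. There is a system (5.1) on a finite metric space $Y$, with $f=0$, $F=K\cup\{1\}$ and $L=|K|+c/2$, such that*

(a) *$|\Phi|\le L\max a$, and all nonzero distances in $Y$ lie between $\min_Aa$ and $2\max a$;*

(b) *if $0<\varepsilon\le c/2$, every $\varepsilon$-Ekeland state takes more than $n$ values on some left translate of $A$.*

*Proof* Let $Y=A\cup\{*\}$. Put $a_*=0$, and $d(s,t)=a_s+a_t$ for $s\ne t$. Define $\Phi(\xi)=0$ if $\xi_1=*$. If $\xi_1=s\in A$, define
$$\Phi(\xi)=-\frac c2a_s+\sum_{k\in K,\ sk\in A}\min\{a_s,a_{sk}\}\,\mathbf 1[\xi_k\ne sk].$$
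We have $|\Phi(\xi)|\le La_{\xi_1}$. This gives (a) and the Lipschitz bound in $\xi_1$. A change of $\xi_k$, $k\in K$, alters $\Phi$ only if the old or the new value is $sk$, and then by at most $a_{sk}$. This gives the Lipschitz bound in the other coordinates.

Let $x$ be an $\varepsilon$-Ekeland state, and put $S_\gamma=\{s\in A:x_{\gamma s}=s\}$ for $\gamma\in\Gamma$. It suffices to show that $|S_\gamma|>n$ for some $\gamma$. Assume the contrary.

Suppose that $S=S_\gamma$ is nonempty. Let $y$ equal $*$ on $\gamma S$ and $x$ elsewhere. The terms $h_i$ with $i\in\gamma S$ have sum $b_a(S)-\frac c2a(S)$ at $x$, and they vanish at $y$.

No other term changes. Indeed, let $i\notin\gamma S$ and $x_i=s'\in A$. The indicator $\mathbf 1[x_{ik}\ne s'k]$ can change only if $ik=\gamma s$ and $s=s'k$ for some $s\in S$. Then $i=\gamma s'$, so $s'\in S$ and $i\in\gamma S$, a contradiction. Hence
$$\Delta_h(x,y)=\tfrac c2a(S)-b_a(S)\le-\tfrac c2a(S)=-\tfrac c2D(x,y),$$
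which is impossible for an $\varepsilon$-Ekeland state.

Thus every $S_\gamma$ is empty. Since $x_i=s\in A$ would imply $s\in S_{is^{-1}}$, we have $x\equiv*$. Now put $y_s=s$ for $s\in A$, and $y_i=*$ elsewhere. Then $\Delta_h(x,y)=-\frac c2a(A)=-\frac c2D(x,y)$, again a contradiction. □

**Theorem 5.2** *For a finitely generated group $\Gamma$, the following statements are equivalent.*

(1) *$\Gamma$ is residually finite and exact.*

(2) *Every system with Lipschitz coupling on a complete metric space has a periodic $\varepsilon$-Ekeland state for every $\varepsilon>0$.*

(3) *Every system with Lipschitz coupling on a compact metric space, with $f=0$, has for every $\varepsilon>0$ an $\varepsilon$-Ekeland state taking only finitely many values.*

*Proof* Assume (1). Exactness gives hypothesis (1) of Theorem 5.1. In a residually finite group, every finite set is mapped injectively into some finite quotient, which gives hypothesis (2). Thus (1)⇒(2). Clearly (2)⇒(3). We show that (3) fails if either property in (1) fails.

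*Suppose that $\Gamma$ is not exact.* By Lemma 2.2 there are $c>0$ and $(n,c)$-weights $a^n$ for all $n\geq1$. Scale them so that $\max a^n\le2^{-n}$. Let $(Y_n,d_n)$ and $\Phi^n$ be given by Lemma 5.1. The space $X=\prod_nY_n$ is compact in the metric $\sum_nd_n$. The series $\Phi=\sum_n\Phi^n$ converges uniformly and has Lipschitz constant at most $|K|+c/2$.

Let $x$ be a $(c/2)$-Ekeland state for $\Phi$. By varying only its $n$th component, we see that this component is a $(c/2)$-Ekeland state for $\Phi^n$. It therefore takes more than $n$ values. As $n$ is arbitrary, $x$ takes infinitely many values.

*Suppose that $\Gamma$ is not residually finite.* Choose $b\ne1$ lying in every subgroup of finite index. Let $|t|$ denote word length. For each $t\ne1$ fix a factorization $t=k(t)t^-$, with $k(t)\in K$ and $|t^-|=|t|-1$. Put $\lambda_t=(2|K|)^{-|t|}$. Then
$$\sum_t\lambda_t\le2,\qquad\sum_{t:\,t^-=s}\lambda_t\le\lambda_s/2\quad(s\in\Gamma).\tag{5.3}$$
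Let $X=\{0,1,2\}^\Gamma$, with the compact metric $d(\xi,\zeta)=\sum_t\lambda_t\mathbf 1[\xi(t)\ne\zeta(t)]$. Define
$$h_i(x)=\mathbf 1[x_i(1)=x_{ib}(1)]+\sum_{t\ne1}\lambda_t\,\mathbf 1[x_i(t)\ne x_{ik(t)}(t^-)].$$
By (5.3), this system has Lipschitz coupling, with $F=K\cup\{1,b\}$ and $L=2$. Let $x$ be a $\frac12$-Ekeland state.

Suppose that $x_j(s)\ne x_{jk(s)}(s^-)$ for some $j$ and some $s\ne1$. Change the single entry $x_j(s)$ so as to restore equality. The distance moved is $\lambda_s$, and one term falls by $\lambda_s$. Every other occurrence of this entry is in a term indexed by some $t$ with $t^-=s$, and there is one such term for each $t$. By (5.3), these terms rise by at most $\lambda_s/2$ in total. Thus $\Delta_h+\frac12D\le0$, which is impossible.

Similarly, suppose that $x_j(1)=x_{jb}(1)$. Change $x_j(1)$ to a symbol different from both $x_{jb}(1)$ and $x_{jb^{-1}}(1)$. The distance moved is 1, the gain is at least 1, and the loss is at most $1/2$. This too is impossible.

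Put $\chi(i)=x_i(1)$. We have shown that $\chi(b)\ne\chi(1)$, and induction on $|t|$ gives $x_i(t)=\chi(it)$. So the values of $x$ are exactly the translates of $\chi$. If there were finitely many, the stabilizer of $\chi$ would have finite index and would contain $b$. This contradicts $\chi(b)\ne\chi(1)$. □

*Remark 5.1*

(a) Finitely generated linear groups are residually finite by Mal'cev's theorem, and they are exact by [12]. So statement (2) holds for all of them, including free groups. Neither condition in (1) implies the other. Osajda [17] constructed residually finite groups which are not exact, while $A_5\wr\mathbb Z$ is amenable, hence exact, and is not residually finite.

(b) Periodic ground states need not exist on $\mathbb Z^2$, even for finite $X$. Let $h$ count the mismatches of an aperiodic set of Wang tiles [4]. A periodic configuration has a positive density of mismatches. Replacing it on a large square by part of a valid tiling lowers its energy.

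(c) The order $1/\varepsilon$ in Corollary 5.1 is optimal. Let $0<\varepsilon\le1/2$ and $n=\lfloor1/(2\varepsilon)\rfloor$. The indicator of a segment of $n+1$ points on a coordinate axis is an $(n,1/n)$-weight. Lemma 5.1 gives a nearest-neighbour system with $L\le2d+1/2$ for which an $N\mathbb Z^d$-periodic $\varepsilon$-Ekeland state requires $N>n$, that is, $N>1/(2\varepsilon)$.

*Remark 5.2* On no infinite finitely generated group can the Lipschitz condition in statements (2) and (3) be replaced by a Hölder condition. Choose a connected set $A_n$ of $n+1$ points in the Cayley graph. Then $2^{-n}\mathbf 1_{A_n}$ is an $(n,1/n)$-weight. Form $X=\prod_nY_n$ as in the proof of Theorem 5.2, and put $\Phi=\sum_nn^2\Phi^n$.

If two arguments of $\Phi$ first differ in the $m$th component, their distance is at least $2^{-m}$. Their images differ by at most $Cm^22^{-m}$, with $C$ depending only on $|K|$. Hence $\Phi$ is Hölder continuous of every order less than 1.

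The $n$th component of an $\varepsilon$-Ekeland state for $\Phi$ is an $(\varepsilon/n^2)$-Ekeland state for $\Phi^n$. By Lemma 5.1 it takes more than $n$ values whenever $n\ge2\varepsilon$. Thus, for every $\varepsilon>0$, no $\varepsilon$-Ekeland state takes finitely many values.

## References

1. Babichenko, Y., Tamuz, O.: Graphical potential games. J. Econ. Theory **163**, 889–899 (2016)
2. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**, 153–180 (1994)
3. Benjamini, I., Lyons, R., Peres, Y., Schramm, O.: Group-invariant percolation on graphs. Geom. Funct. Anal. **9**, 29–66 (1999)
4. Berger, R.: The undecidability of the domino problem. Mem. Am. Math. Soc. **66** (1966)
5. Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle. J. Math. Anal. Appl. **305**, 502–512 (2005)
6. Billingsley, P.: Convergence of Probability Measures, 2nd edn. Wiley, New York (1999)
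7. Brown, N.P., Ozawa, N.: C*-Algebras and Finite-Dimensional Approximations. American Mathematical Society, Providence (2008)
8. Conley, C.T., Tamuz, O.: Unfriendly colorings of graphs with finite average degree. arXiv:1903.05268 (2019)
9. Deville, R., Godefroy, G., Zizler, V.: A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. J. Funct. Anal. **111**, 197–212 (1993)
10. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
11. Elek, G.: Uniform local amenability implies Property A. Proc. Am. Math. Soc. **149**, 2573–2577 (2021)
12. Guentner, E., Higson, N., Weinberger, S.: The Novikov conjecture for linear groups. Publ. Math. IHÉS **101**, 243–268 (2005)
13. Himmelberg, C.J.: Fixed points of compact multifunctions. J. Math. Anal. Appl. **38**, 205–207 (1972)
14. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
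15. Lin, L.J.: Variational inclusions problems with applications to Ekeland's variational principle, fixed point and optimization problems. J. Glob. Optim. **39**, 509–527 (2007)
16. Neuman, E., Tuschmann, S.: Potential games on unimodular random graphs. arXiv:2604.13836 (2026)
17. Osajda, D.: Residually finite non-exact groups. Geom. Funct. Anal. **28**, 509–517 (2018)
18. Sako, H.: Property A and the operator norm localization property for discrete metric spaces. J. Reine Angew. Math. **690**, 207–216 (2014)
19. Schrader, R.: Ground states in classical lattice systems with hard core. Commun. Math. Phys. **16**, 247–264 (1970)
20. Wald, A.: Generalization of a theorem by v. Neumann concerning zero sum two person games. Ann. Math. **46**, 281–286 (1945)
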